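# QUANTITATIVE NONDEGENERACY IN NONCONVEX INEQUALITY-CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local theory of Newton methods for constrained minimization assumes independent active gradients, strict complementarity, and a positive definite reduced Hessian. These conditions hold after almost every shift of the right-hand sides and of the linear term of the objective. This paper bounds the margin by which they hold in high dimension. The problem is smooth, has $m$ inequality constraints, is feasible, and has a bounded feasible set when relaxed by $\delta$. No convexity or constraint qualification is assumed. Let $\Gamma$ bound the dimensions, the radius of the relaxed set, the first three derivatives, and $1/\delta$. Two results are proved. (i) After a uniform random shift of size $\delta$, with probability at least $1-1/\Gamma$, the *global* minimizer satisfies all the conditions with the quasi-polynomial margin $\Gamma^{-O(\log 2m)}$. (ii) For linear constraints and a known feasible point, a deterministic active-set method finds a shift of its own, and a *local* minimizer of the shifted problem with margin $\Gamma^{-O(1)}$, in $\Gamma^{O(1)}$ iterations of exact arithmetic. Examples show that the margin in (i) can be exponentially small at other local minimizers, or if only two derivatives are bounded.

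**Key words.** nonconvex minimization, degeneracy, feasibility tolerance, smoothed analysis, isolation lemma, active-set method

**AMS subject classifications.** 65K05, 90C26, 90C30, 90C31

## 1. Introduction

Our subject is the conditioning of minimizers of the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ h(x)\ge b, \tag{1.1}$$

where $f$ and $h:\mathbb R^n\to\mathbb R^m$ are smooth and $n$ and $m$ may be large. A solver with feasibility and optimality tolerances in effect solves a *shifted problem*

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)+c^Tx\qquad\text{subject to}\ \ h(x)\ge\beta, \tag{1.2}$$

with $b_i-\delta\le\beta_i\le b_i$ and $|c_j|\le\delta/2$. We ask how far from degenerate such a shift can make the solution.

The question arises in the work of Forsgren and Murray [7] on active-set Newton methods for linear constraints. Their convergence proof assumes that the active constraints have full rank at every second-order stationary point, and their rate of convergence also needs strict complementarity and a positive definite reduced Hessian. They remark that the methods known to them that dispense with the rank assumption need a subiteration. For practical use they recommend the tolerances of Gill et al. [8], both against degeneracy and in the hope of keeping the working-set matrix well conditioned [7, section 6]. No guarantee is given, and the procedure of [8] can cycle; see Hall and McKinnon [9].

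We give three answers. Throughout, (1.1) is feasible, the shifted feasible sets are bounded, and $\Gamma$ bounds $m$, $n$, $1/\delta$, the radius of these sets, and the first three derivatives of the functions.

- For a uniform random shift, with probability at least $1-1/\Gamma$, the global minimizer of (1.2) is nondegenerate with margin $\Gamma^{-O(\log 2m)}$. Both the objective and the constraints may be nonconvex. This is the main result, Theorem 4.3.
- For linear constraints and a feasible start, an active-set method without subiterations finds a shift and a local minimizer for that shift with margin $\Gamma^{-O(1)}$, in $\Gamma^{O(1)}$ iterations. These bounds involve neither $m$ nor a condition number of the constraints (Theorem 5.3).
- The rank assumption of [7] itself cannot be enforced with a useful margin. There are quadratic programs for which every shift leaves an exponentially ill-conditioned strict local minimizer (Proposition 6.1).

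The qualitative form of the main result is due to Spingarn and Rockafellar [15]; see also Drusvyatskiy, Ioffe, and Lewis [5]. It rests on Sard's theorem, whose quantitative versions (Yomdin [17]) lose factors at least exponential in the dimension. By Proposition 6.1, so must any argument that treats all local minimizers alike. For linear programs, Spielman and Teng [14] bound such margins when the constraint matrix is perturbed as well, and Bach et al. [2] bound the number of simplex pivots when the right-hand side is perturbed. Closest in spirit are the isolation lemma of Mulmuley, Vazirani, and Vazirani [13] and the winner and loser gaps of Beier and Vöcking [3], which concern binary variables. We know of no earlier subexponential bound for general smooth problems.

Regarding computation, Lu et al. [12] reach approximate second-order points on a polyhedron in polynomially many iterations. Their iterations project onto the polyhedron, and the conditioning of the active set is not controlled. Ahmadi and Zhang [1] show that, unless P = NP, no polynomial algorithm finds a local minimizer of a given quadratic program over a polytope. This does not conflict with Theorem 5.3, where the shift is part of the output.

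## 2. Notation and assumptions

Norms are Euclidean or induced unless marked otherwise, and $e$ is the vector of ones. Let $P(\beta)=\{x:h(x)\ge\beta\}$ and $F(x)=f(x)+c^Tx$, and let $V(\beta,c)$ be the optimal value of (1.2). The data $\omega=(\beta,c)$ range over the box

$$Q=(b-[0,\delta]^m)\times[-\delta/2,\delta/2]^n,$$

and probabilities refer to the uniform distribution on $Q$. The assumptions are as follows.

A1. The functions $f$ and $h_i$ are infinitely differentiable.

A2. We have $0<\delta\le1$, the set $P(b)$ is nonempty, and $\|x\|\le R$ on $P(b-\delta e)$, where $R\ge1$.

A3. For $\|x\|\le2R$, the derivatives of orders one, two, and three of $f$ and of each $h_i$ have norm at most $L$, where $L\ge1$.

We fix an integer $\Gamma\ge\max\{16,m,n,R,L,1/\delta\}$ and put $B=\Gamma^6$. Factors up to $100\Gamma^3$ are absorbed into a factor $B$ without comment. Note that $F$ varies by at most $4\Gamma^2$ on $P(b-\delta e)$.

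At a feasible point of (1.2), $s=h(x)-\beta$ is the slack, $\mathcal W=\{i:s_i=0\}$ is the active set, and $J=J(x)$ is the Jacobian of $h_{\mathcal W}$. A multiplier vector $\pi$ is indexed by $\mathcal W$ and extended by zeros when convenient. We write $H=H(x,\pi)=\nabla^2f(x)-\sum_i\pi_i\nabla^2h_i(x)$. The point is *$\tau$-nondegenerate*, with margin $\tau>0$, if

N1. $\|J^Tu\|\ge\tau\|u\|$ for all $u$;

N2. $s_i\ge\tau$ for $i\notin\mathcal W$;

N3. $\nabla f(x)+c=J^T\pi$, with $\pi_i\ge\tau$ for $i\in\mathcal W$;

N4. $z^THz\ge\tau\|z\|^2$ whenever $Jz=0$.

Such a point is a strict local minimizer. We use the theorem of Spingarn and Rockafellar [15] in this form: under A1, for almost every $(\beta,c)$, each local minimizer of (1.2) is $\tau$-nondegenerate for some $\tau>0$.

## 3. Properties of the shifted problem

This section shows that N3 and N4 hold at the global minimizer with a polynomial margin, and that the minimizer is usually stable under small changes of the data.

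### 3.1. Properties of $x$

The first lemma gives quadratic growth. Its proof is the sliding-paraboloid argument behind Jensen's lemma; see [4, Lemma A.3].

**LEMMA 3.1.** *Assume* A1–A3, *and fix $\beta$ and $\mu>0$. With probability at least $1-2nR\mu/\delta$ over $c$, there is an $x\in P(\beta)$ such that*

$$F(y)\ge F(x)+\tfrac12\mu\|y-x\|^2\quad\text{for all }y\in P(\beta). \tag{3.1}$$

*If* (3.1) *holds for both $(c,x)$ and $(c',x')$, then $\|x-x'\|\le\|c-c'\|/\mu$.*

*Proof.* For $\|v\|_\infty\le\delta/2-\mu R$, choose a minimizer $x_v$ of $f(x)+v^Tx-\frac12\mu\|x\|^2$ on $P(\beta)$, and put $c_v=v-\mu x_v$. Then $\|c_v\|_\infty\le\delta/2$, and the optimality of $x_v$ is exactly (3.1) for $(c_v,x_v)$. Adding the optimality inequalities for $v$ and $v'$ gives $(v-v')^T(x_v-x_{v'})\le0$, so $\|c_v-c_{v'}\|\ge\|v-v'\|$. A map that does not decrease distances does not decrease outer measure. The probability is therefore at least $(1-2\mu R/\delta)^n$ when $2\mu R<\delta$, which proves the first claim. Adding two instances of (3.1) gives $\mu\|x-x'\|^2\le(c-c')^T(x'-x)$, which proves the second. ∎

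Let $\Omega$ be the set of interior points of $Q$ at which the global minimizer is unique and has some positive margin. It has probability one, by [15] and Lemma 3.1 with $\mu\to0$.

Near $\omega\in\Omega$, the implicit function theorem gives a smooth, locally unique branch of Karush–Kuhn–Tucker (KKT) points with a fixed active set. The branch is feasible, so by compactness the global minimizers for data tending to $\omega$ converge to the minimizer at $\omega$. Their multipliers converge as well, so they eventually lie on the branch. Hence $\Omega$ is open, $x$, $\pi$, and $s$ are smooth functions on $\Omega$, and $\mathcal W$ is locally constant. In sections 3 and 4 these symbols refer to the global minimizer.

### 3.2. Properties of $\pi$

We call $\omega\in\Omega$ *regular* if (3.1) holds with $\mu=1/B$ and

$$\|\pi\|_1\le B,\qquad \pi_i\ge B^{-2}\quad(i\in\mathcal W).$$

Applying (3.1) along curves in the manifold $h_{\mathcal W}=\beta_{\mathcal W}$ shows that N4 then holds with margin $1/B$.

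**LEMMA 3.2.** *Under* A1–A3, *the data are regular with probability at least $1-5\Gamma^4/B$.*

*Proof.* The growth condition fails with probability at most $2\Gamma^3/B$. The function $V$ is nondecreasing in $\beta_i$, and $\partial V/\partial\beta_i=\pi_i$ on $\Omega$. Integration in $\beta_i$ gives $\mathbb E\,\pi_i\le4\Gamma^2/\delta$. Hence $\|\pi\|_1>B$ with probability at most $4\Gamma^4/B$.

For the lower bound, fix $\beta$ and $i$. Let $C_i$ be the set of $c$ such that $\omega\in\Omega$, (3.1) holds with $\mu=1/B$, $i\in\mathcal W$, and $\pi_i<B^{-2}$. For $0\le t\le t_0=1/(2nLB)$, define $T_t(c)=c+t\nabla h_i(x)$ on $C_i$. Every feasible $y$ satisfies

$$\nabla h_i(x)^T(y-x)\ge h_i(y)-h_i(x)-\tfrac12L\|y-x\|^2\ge-\tfrac12L\|y-x\|^2 .$$

Thus $x$ is also the unique minimizer for the data $(\beta,T_t(c))$, and there its $i$th multiplier is $\pi_i+t$. The sets $T_t(C_i)$ for $t=0,B^{-2},2B^{-2},\dots$ are therefore disjoint.

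By Lemma 3.1, $T_t$ multiplies distances by at least $1-tLB\ge1-1/(2n)$. Each image thus has at least half the volume of $C_i$. There are at least $t_0B^2$ images, all in a cube of side $\delta(1+1/n)$, whose volume is at most $3\delta^n$. The probability of $C_i$ is consequently at most $6/(t_0B^2)\le12\Gamma^2/B$. Summing over $i$ and adding the first two failure probabilities completes the proof. ∎

### 3.3. Dependence on the data

For an integer $q\ge1$, partition $Q$ into congruent boxes with side $\delta/q^2$ in each $\beta_i$ and side $\delta/q$ in each $c_j$. We call these boxes *$q$-cells*.

**LEMMA 3.3.** *Under* A1–A3, *there is a set $S_q\subseteq\Omega$ of probability at least $1-6\Gamma^3/B$ such that the minimizers for any two points of $S_q$ in the same $q$-cell satisfy*

$$\|x-x'\|\le B^2/q. \tag{3.2}$$

*Proof.* Let $\beta^-$ and $\beta^+$ be the lowest and highest corners of the cube of side $\delta/q^2$ that contains $\beta$. The $q^{2m}$ cubes fall into at most $mq^{2(m-1)}$ chains in the direction $e$. For fixed $c$, the differences $V(\beta^+,c)-V(\beta^-,c)$ telescope along each chain to at most $4\Gamma^2$. By monotonicity, the nonnegative quantity $V(\beta,c)-V(\beta^-,c)$ has mean at most $4\Gamma^3/q^2$.

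Let $S_q$ be the set where this quantity is at most $B/q^2$ and where (3.1) holds with $\mu=1/B$ for the data $(\beta^-,c)$, at a point $x^-$. The probability bound follows from Markov's inequality and Lemma 3.1.

On $S_q$ we have $x\in P(\beta^-)$, so (3.1) gives $\|x-x^-\|\le\sqrt2B/q$. Two points of one cell share $\beta^-$, so by Lemma 3.1 their points $x^-$ are within $\sqrt nB/q$ of each other. The triangle inequality gives (3.2). ∎

## 4. Nondegeneracy results for the global minimizer

It remains to establish N1 and N2. For $\omega\in\Omega$, let $\sigma_1,\dots,\sigma_{|\mathcal W|}$ be the singular values of $J$. Define the number of *defects at scale $p$* by

$$k(p)=|\{i\notin\mathcal W:s_i\le p^{-2}\}|+|\{l:\sigma_l\le p^{-1}\}|.$$

This number is nonincreasing in $p$ and at most $m$. We show that a polynomial increase of $p$ halves it. If there are at most $K$ defects, then within one cell the minimizer has only $B^{O(K)}$ essentially different possibilities. For each possibility, every defect that survives to a much finer scale costs a large power of $B$ in probability.

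The next lemma counts the possibilities. The exponent in the count is $K$, rather than $m$ or $n$.

**LEMMA 4.1.** *Assume* A1–A3. *Let $p,K\ge1$ be integers and $q=B^7p$. Let $X$ be the set of regular points of $S_q$ in a given $q$-cell for which $k(p)\le K$. Then $X$ can be partitioned into at most $B^{13K}$ measurable classes. Each class has a common active set and an orthogonal projector $E$ such that any two members, possibly equal, satisfy*

$$\|\pi-\pi'\|\le B^{-2},\qquad\|E(x-x')\|\le B^{-5}/q, \tag{4.1}$$

$$\bar H+B^4E+\frac{q^2}{2m}\bar J^T\bar J\succeq\frac1{4B}I. \tag{4.2}$$

*Here $\bar H$ and $\bar J$ are the averages of $H$ and $J$ over the segment from $(x,\pi)$ to $(x',\pi')$.*

*Proof.* We refine $X$ three times.

*The active set.* Take two points of $X$ and put $d=x'-x$. Complementarity, Taylor's theorem, and stationarity give

$$\pi^T(s'+\beta'-\beta)=\pi^T(h(x')-h(x))\le(\nabla f(x)+c)^Td+\tfrac12LB\|d\|^2 .$$

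Add the same inequality with the two points exchanged. By (3.2),

$$\pi^Ts'+\pi'^Ts\le L(1+B)\|d\|^2+\|c-c'\|\,\|d\|+2B\|\beta-\beta'\|_\infty\le B^6/q^2 .$$

If $i\in\mathcal W\setminus\mathcal W'$, then $\pi_i\ge B^{-2}$, so $s_i'\le B^8/q^2\le p^{-2}$. Thus $i$ is a defect of the second point. By symmetry, $\mathcal W$ and $\mathcal W'$ differ in at most $2K$ indices. At most $(m+1)^{2K}\le B^K$ active sets therefore occur in $X$. We fix one of them.

*The multipliers.* Choose a member with solution $(x_0,\pi_0)$. Subtracting the stationarity conditions gives, for any other member,

$$\|J(x_0)^T(\pi-\pi_0)\|\le L(1+B)\|x-x_0\|+\|c-c_0\|\le B^4/q.$$

Let $U$ be the span of the left singular vectors of $J(x_0)$ with singular values at most $1/p$. Then $\dim U\le K$, and the component of $\pi-\pi_0$ orthogonal to $U$ has norm at most $pB^4/q=B^{-3}$. The component of $\pi$ in $U$ lies in a ball of radius $B$. A grid divides this ball into at most $(4B^3\sqrt K+1)^K\le B^{4K}$ parts of diameter at most $\frac12B^{-2}$. Within one part, the first inequality of (4.1) holds. We fix one part.

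*The projector.* Choose a member $(x_1,\pi_1)$ of this part, with matrices $H_1$ and $J_1$. Let $\Pi$ project onto the row space of $J_1$. Let $E$ project onto the span of those right singular vectors in the row space whose singular values are at most $1/p$. Then

$$\operatorname{rank}E\le K,\qquad \Pi\preceq E+p^2J_1^TJ_1 .$$

Write $z=z_0+\Pi z$. Condition N4 with margin $1/B$ gives

$$z^TH_1z\ge\frac{\|z_0\|^2}{2B}-\bigl(2B\|H_1\|^2+\|H_1\|\bigr)\|\Pi z\|^2 .$$

Since $\|H_1\|\le2LB$, it follows that $H_1+B^4\Pi\succeq I/(2B)$. Hence

$$H_1+B^4E+B^{-10}q^2J_1^TJ_1\succeq I/(2B). \tag{4.3}$$

For any segment joining two members of the part, A3, (3.2), and $q\ge B^7$ give

$$\|\bar H-H_1\|\le\frac{L(1+B)B^2}{q}+\frac{L\sqrt m}{B^2}\le\frac1{8B},\qquad\|\bar J-J_1\|\le\frac{B^3}q.$$

In particular, $J_1^TJ_1\preceq2\bar J^T\bar J+2B^6q^{-2}I$. Substitution in (4.3) yields

$$\bar H+B^4E+2B^{-10}q^2\bar J^T\bar J\succeq\Bigl(\frac3{8B}-\frac2{B^4}\Bigr)I,$$

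which implies (4.2).

Finally, $E(x-x_1)$ lies in a ball of radius $B^2/q$ and dimension at most $K$. A grid divides it into at most $(2B^7\sqrt K+1)^K\le B^{8K}$ parts of diameter at most $B^{-5}/q$. This gives the second inequality of (4.1). The number of classes is at most $B^{K+4K+8K}$. ∎

The halving property is now obtained by mapping each class injectively into a slightly enlarged cell, with a large expansion of volume for each defect.

**LEMMA 4.2.** *Assume* A1–A3. *Let $p,K\ge1$ be integers and $q=B^7p$. The probability that $\omega$ is regular, belongs to $S_q$, and satisfies both $k(p)\le K$ and $k(B^{22}p)>K/2$ is at most $1/B$.*

*Proof.* Fix a $q$-cell and intersect the event with the classes of Lemma 4.1. Subdivide according to the set

$$\mathcal T=\{i\notin\mathcal W:s_i\le B^{-30}q^{-2}\}$$

of slack defects at scale $B^{22}p=B^{15}q$. Since $|\mathcal T|\le K$, there are at most $B^{14K}$ resulting sets. Let $Y$ be one of them, and let $(\hat x,\hat\pi)$ be the solution for one of its members. Put $\rho=B^{28}$, and define $\Phi(\beta,c)=(\tilde\beta,\tilde c)$ by

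$$\tilde c=c-B^4E(x-\hat x),\qquad
\tilde\beta_i=\begin{cases}\beta_i+q^{-2}(\pi_i-\hat\pi_i),&i\in\mathcal W,\\ \beta_i-(\rho-1)s_i,&i\in\mathcal T,\\ \beta_i,&\text{otherwise.}\end{cases}$$

This map is smooth on the open subset of $\Omega$ where the active set is $\mathcal W$.

*The image is small.* By (4.1), on $Y$ the map moves each $c_j$ by at most $1/(Bq)$ and each $\beta_i$ by at most $1/(Bq)^2$. These amounts are at most $1/(2n)$ and $1/(2m)$ times the corresponding sides of the cell. Hence $\Phi(Y)$ has at most 9 times the volume of the cell.

*The map is injective on $Y$.* The KKT conditions give

$$\tilde c=J(x)^T\pi-\nabla f(x)-B^4E(x-\hat x),\qquad\tilde\beta_{\mathcal W}=h_{\mathcal W}(x)+q^{-2}(\pi-\hat\pi). \tag{4.4}$$

Suppose that two members have the same image, and let $\Delta x$ and $\Delta\pi$ be the differences of their solutions. Integrating the derivative of (4.4) along the segment between the solutions gives

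$$(\bar H+B^4E)\Delta x=\bar J^T\Delta\pi,\qquad\Delta\pi=-q^2\bar J\Delta x.$$

Thus $(\bar H+B^4E+q^2\bar J^T\bar J)\Delta x=0$. By (4.2), $\Delta x=0$, and then $\Delta\pi=0$. For $i\notin\mathcal W$, $\tilde\beta_i$ equals $h_i(x)-\rho s_i$ or $h_i(x)-s_i$, so the slacks agree as well. The two members therefore coincide.

*The Jacobian is large.* Use $x$, $\pi$, and the inactive slacks as local coordinates. Let $Z$ be an orthonormal basis for the null space of $J$. Up to sign, the Jacobian determinant of $(\beta,c)$ in these coordinates is that of the KKT matrix, namely

$$\det(Z^THZ)\prod_l\sigma_l^2. \tag{4.5}$$

By (4.4), the Jacobian determinant of $(\tilde\beta,\tilde c)$ is, up to sign,

$$\rho^{|\mathcal T|}\,q^{-2|\mathcal W|}\det(H+B^4E+q^2J^TJ). \tag{4.6}$$

Express the matrix in (4.6) in the basis formed by $Z$ and the right singular vectors of $J$. Its leading block dominates $Z^THZ\succ0$. By (4.2), the Schur complement of that block dominates the diagonal matrix with entries $1/(4B)+(1-\frac1{2m})q^2\sigma_l^2$. Division of (4.6) by (4.5) gives

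$$|\det D\Phi|\ge\rho^{|\mathcal T|}\prod_l\Bigl(1-\frac1{2m}+\frac1{4Bq^2\sigma_l^2}\Bigr).$$

A factor with $\sigma_l\le1/(B^{15}q)$ is at least $B^{29}/4\ge\rho$. The remaining factors have product at least $1/2$. Since $k(B^{22}p)\ge(K+1)/2$ on $Y$, we obtain $|\det D\Phi|\ge\frac12B^{14(K+1)}$.

By the change-of-variables formula, $Y$ occupies a fraction at most $18B^{-14(K+1)}$ of the cell. Summing over the sets $Y$ gives a fraction at most $18B^{-14}\le1/B$ in every cell. ∎

Repeated halving gives the main result.

**THEOREM 4.3.** *Assume* A1–A3, *let $\Gamma\ge\max\{16,m,n,R,L,1/\delta\}$ be an integer, and put $\ell=1+\lfloor\log_2m\rfloor$. If $(\beta,c)$ is uniform on $Q$, then with probability at least $1-1/\Gamma$ the following statements hold.*

(i) *Problem* (1.2) *has a unique global minimizer, and it is $\tau$-nondegenerate with $\tau=\Gamma^{-264\ell}$.*

(ii) *The growth condition* (3.1) *holds with $\mu=\Gamma^{-6}$, and the active multipliers lie in $[\Gamma^{-12},\Gamma^6]$.*

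(iii) *$k(\Gamma^{132t})\le2^{-t}m$ for $t=0,\dots,\ell$.*

*Proof.* Let $p_t=B^{22t}$ and $K_t=\lfloor2^{-t}m\rfloor$. Exclude the data that are not regular. For each $t<\ell$, also exclude the complement of $S_{B^7p_t}$ and the event of Lemma 4.2 for $(p_t,K_t)$. Since $\ell\le\Gamma$, the excluded probability is at most

$$\frac{5\Gamma^4+\ell(6\Gamma^3+1)}B\le\frac{12}{\Gamma^2}\le\frac1\Gamma .$$

On the remaining set, (ii) holds by regularity. Moreover, $k(p_0)\le K_0$, and $k(p_t)\le K_t$ implies $k(p_{t+1})\le\lfloor K_t/2\rfloor=K_{t+1}$. This proves (iii). In particular $k(p_\ell)=0$, which gives N1 and N2 with margin $p_\ell^{-2}=\tau$. Conditions N3 and N4 follow from (ii). ∎

For a fixed number of constraints the margin is polynomial in $\Gamma$, whatever the dimension. In general, $O(\ell\log\Gamma)$ correct bits of the optimal value suffice to start Newton's method.

**COROLLARY 4.4.** *There is an absolute constant $C$ with the following property on the event of Theorem* 4.3. *If $y\in P(\beta)$ and $F(y)\le V(\beta,c)+\Gamma^{-C\ell}$, then $\mathcal W=\{i:h_i(y)-\beta_i\le\tau/2\}$. Further, Newton's method for*

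$$\nabla f(x)+c=J(x)^T\pi,\qquad h_{\mathcal W}(x)=\beta_{\mathcal W},$$

*started from $y$ and its least-squares multipliers, converges quadratically to the global minimizer and its multipliers. For a quadratic program, one step is exact.*

*Proof.* By (3.1), $\|y-x\|^2\le2B\Gamma^{-C\ell}$. For large $C$, N2 identifies $\mathcal W$, and N1 shows that the least-squares multipliers have error at most $\tau^{-O(1)}\|y-x\|$.

To bound the inverse of the KKT matrix, solve in turn for the row-space component of the step, its null-space component, and the multipliers. Conditions N1 and N4 give the bound $\tau^{-O(1)}$. By A3, the KKT matrix has Lipschitz constant $\Gamma^{O(1)}$ near the solution. The standard local theorem for Newton's method therefore applies in a ball of radius $\tau^{O(1)}$, which contains the starting point if $C$ is large. For a quadratic program the equations are linear. ∎

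## 5. Computation of a nondegenerate local minimizer for linear constraints

A local method need not find the global minimizer, but it may choose the shift as it proceeds. In this section $h(x)=Ax$, the rows $a_i^T$ of $A$ have norm at most one, and a point $x_0\in P(b)$ is known. *Here $\Gamma$ is not required to bound $m$.* Put

$$\epsilon=\delta/6,\qquad\gamma=\delta/(12R),\qquad\phi(x)=f(x)-\gamma\|x\|^2,\qquad\theta=\Gamma^{-C},$$

where $C$ is a sufficiently large absolute constant. We write poly for a quantity bounded by a fixed power of $\Gamma$ whose exponent does not depend on $C$.

### 5.1. Definition of the algorithm

The search directions are of the kinds used in [7]. Small pivots are ignored in the spirit of Harris [10], and constraints are deleted by the rule of Lawson and Hanson [11] and Wolfe [16].

The method maintains a point $x$, a working set $\mathcal W$, a vector $\pi\ge0$ that vanishes outside $\mathcal W$, and a threshold $\eta$. It also holds a symmetric matrix $M$ with eigenvalues in $[1/\Gamma,\Gamma]$, for example a modified Hessian. The *residual* is $r=\nabla\phi(x)-A^T\pi$. Initially $x=x_0$, $\mathcal W=\emptyset$, $\pi=0$, and $\eta=\epsilon/2$.

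For a direction $p$ with $A_{\mathcal W}p=0$, let $\bar\alpha$ be the least of 1 and the ratios

$$\frac{\max\{0,\ a_j^Tx-b_j+\delta/4\}}{-a_j^Tp}\qquad\text{over all }j\text{ with }a_j^Tp<-\theta\|p\|. \tag{5.1}$$

A step to $x+\alpha p$, with $\alpha\le\bar\alpha$, is *restricted* if $\alpha$ equals one of these ratios. One such index $j$ is then added to $\mathcal W$. Each iteration executes the first of the following cases that applies.

**R (repair).** Some row of $A_{\mathcal W}$ is within distance $\theta^5$ of the span of the other rows. Scaling the corresponding coefficients gives a vector $u$, zero outside $\mathcal W$, with $\max_iu_i=\|u\|_\infty=1$ and $\|A^Tu\|\le\theta^5$. Let $t=\min\{\pi_i/u_i:u_i\ge\theta^3\}$. Replace $\pi$ by $\max\{\pi-tu,0\}$, and delete one index that attains this minimum.

**D (descent).** We have $\|r\|>\eta$. Set $\eta=\epsilon/2$ and solve

$$\begin{pmatrix}M&A_{\mathcal W}^T\\A_{\mathcal W}&0\end{pmatrix}\begin{pmatrix}p\\-\hat\pi\end{pmatrix}=\begin{pmatrix}-\nabla\phi(x)\\0\end{pmatrix}.$$

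- If $\hat\pi$ has a negative component, move $\pi$ toward $\hat\pi$ as far as $\pi\ge0$ allows. Delete every $i$ with $\pi_i=0>\hat\pi_i$, and end the iteration.
- Otherwise set $\pi=\hat\pi$. If now $\|r\|\le\epsilon/2$, end the iteration.
- If the iteration has not ended, step along $p$ with the first $\alpha\in\{\bar\alpha,\bar\alpha/2,\dots\}$ such that $\phi(x+\alpha p)\le\phi(x)+\frac14\alpha\nabla\phi(x)^Tp$. If the step adds $j$, set $\pi_j=-a_j^Tp/\Gamma$. If the step is unrestricted, $M$ may be replaced.

**C (curvature).** Set $\eta=\epsilon$. If $\nabla^2\phi(x)+\gamma I$ is positive semidefinite on the null space of $A_{\mathcal W}$, stop. Otherwise choose $p$ in this null space with

$$p^T\nabla^2\phi(x)p\le-\gamma\|p\|^2,\qquad\nabla\phi(x)^Tp\le0,\qquad\|p\|=\gamma/L,$$

and take the step $\alpha=\bar\alpha$. An added constraint receives multiplier zero.

Case R can be tested with a QR factorization of $A_{\mathcal W}^T$. Cases D and C each need one symmetric factorization; for C, see [6]. An iteration thus costs $O(n^3+mn)$ operations besides evaluations of $f$ and its derivatives.

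### 5.2. Convergence results

An added row is at distance more than $\theta$ from the span of the working rows. Hence $A_{\mathcal W}$ has full row rank and $|\mathcal W|\le n$. If $\lambda$ is the total length of the steps taken so far, (5.1) gives

$$a_i^Tx\le b_i-\delta/4\quad(i\in\mathcal W),\qquad Ax\ge b-(\delta/4+\theta\lambda)e. \tag{5.2}$$

Write $\|r\|_*^2=r^TM^{-1}r$. In case D, $\hat\pi$ minimizes $\|r\|_*$ over multipliers supported on $\mathcal W$, so a move toward $\hat\pi$ does not increase this norm. We first show that repairs have little effect on the residual.

**LEMMA 5.1.** *Assume* A1–A3. *As long as the iterates lie in $P(b-\delta e)$, we have $\|r\|\le\mathrm{poly}$, and a repair changes $r$ by at most $\theta^3\,\mathrm{poly}$.*

*Proof.* By (5.2),

$$\tfrac14\delta\|\pi\|_1\le\pi^TA(x_0-x)\le2R(\|\nabla\phi(x)\|+\|r\|).$$

In a repair, $t\le\|\pi\|_1$, and the truncation at zero alters each component by at most $t\theta^3$. So $r$ changes by at most $t(\theta^5+n\theta^3)\le(1+\|r\|)\theta^3\,\mathrm{poly}$.

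Just before a step, either $\|r\|\le\epsilon$ or $\|r\|_*\le\|\nabla\phi(x)\|_*$. Thus $\|r\|\le\mathrm{poly}$ just after it, and the same holds initially. Until the next step, $M$ is fixed and only repairs can increase $\|r\|_*$. There are at most $n$ of them, and for large $C$ each multiplies $1+\|r\|_*$ by at most $1+1/n$. ∎

The next lemma bounds the length of the path, and with it the infeasibility. Let $\kappa=7n\log_2(1/\theta)$.

**LEMMA 5.2.** *Under* A1–A3, *all iterates and trial points lie in $P(b-\frac12\delta e)$, and the total length of the steps is at most $\kappa\,\mathrm{poly}$. There are at most $\mathrm{poly}$ unrestricted steps and at most $\kappa^2\,\mathrm{poly}$ restricted curvature steps.*

*Proof.* We argue by induction, assuming that the first assertion has held so far. The total decrease of $\phi$ is then at most poly.

In a descent step $p=-M^{-1}r$, so $1/\mathrm{poly}\le\|p\|\le\mathrm{poly}$ and $\nabla\phi(x)^Tp\le-\|p\|^2/\Gamma$. A descent step of length $t$ therefore decreases $\phi$ by at least $t/\mathrm{poly}$. The linesearch accepts every $\alpha\le1/\mathrm{poly}$, so an unrestricted descent step has $t\ge1/\mathrm{poly}$. A curvature step of length $t\le\gamma/L$ decreases $\phi$ by at least $\gamma t^2/2-Lt^3/6\ge\gamma t^2/3$. This bounds the number of unrestricted steps and the total length of the descent steps.

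Define a *phase* to be a maximal run of iterations of types C and R that begins with type C. Consider

$$v=(2/\theta)^{|\mathcal W|}\det(A_{\mathcal W}A_{\mathcal W}^T)^{1/2}\le(2/\theta)^n .$$

At the start of a phase case R does not apply, so $v\ge\theta^{5n}$. An addition at least doubles $v$. A row deleted in a repair has $u_i\ge\theta^3$, so it is within $\theta^2$ of the span of the others, and its deletion does not decrease $v$. A phase thus has at most $\kappa$ restricted steps and at most $n+\kappa$ repairs. For large $C$, these repairs change $r$ by at most $\epsilon/4$ in total.

A phase begins with $\|r\|\le\epsilon/2$, and it can be followed by case D only if $\|r\|>\epsilon$. Every phase except possibly the last must therefore have length at least $\lambda_0=\epsilon/(4L+8\gamma)$.

Suppose that a phase, or an initial part of one, has length $\lambda'\ge\lambda_0$. At least half of this length comes either from its restricted steps or from steps of length $\gamma/L$. Its decrease in $\phi$ is then at least

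$$\frac\gamma3\min\Bigl\{\frac{\lambda'^2}{4\kappa},\ \frac{\gamma\lambda'}{2L}\Bigr\}\ge\frac{\lambda'}{\kappa\,\mathrm{poly}}.$$

Both the number of phases and their total length are consequently at most $\kappa\,\mathrm{poly}$. This gives the stated bounds up to the current iteration.

The next direction has norm at most poly. By the argument for (5.2), its trial points violate $Ax\ge b$ by at most $\delta/4+\theta\kappa\,\mathrm{poly}$. This is at most $\delta/2$ for large $C$, which completes the induction. ∎

It remains to count the restricted descent steps, which may have length zero, and to read off the shift.

**THEOREM 5.3.** *Assume* A1–A3 *with $h(x)=Ax$ and $\|a_i\|\le1$. Let $x_0\in P(b)$ and $\Gamma\ge\max\{16,n,R,L,1/\delta\}$. In exact arithmetic, the algorithm of section* 5.1 *stops after $\Gamma^{O(1)}$ iterations. Every working-set matrix used in cases* D *and* C *has smallest singular value at least $\Gamma^{-O(1)}$. The final point $x$ is a $\Gamma^{-O(1)}$-nondegenerate local minimizer of* (1.2) *for explicitly given data $(\beta,c)\in Q$, and $f(x)\le f(x_0)+\delta R/12$.*

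*Proof.* Let $N$ be the number of restricted descent steps up to a given iteration. In such a step, regard $\pi_j$ as assigned before $x$ moves. Since $p=-M^{-1}r$, the assignment changes $\|r\|_*^2$ by

$$2\pi_ja_j^Tp+\pi_j^2a_j^TM^{-1}a_j\le-\frac{(a_j^Tp)^2}\Gamma\le-\frac{\theta^2}{\mathrm{poly}}.$$

The quantity $\|r\|_*^2$ is initially at most poly. It increases by at most poly per unit length moved, by at most poly per replacement of $M$, and by at most $\theta^3\,\mathrm{poly}$ per repair. There are no more repairs than additions, so Lemma 5.2 gives

$$N\theta^2/\mathrm{poly}\le\kappa^2\,\mathrm{poly}+N\theta^3\,\mathrm{poly}.$$

For large $C$ this implies $N\le\kappa^2\theta^{-2}\,\mathrm{poly}$. An iteration without a step deletes a constraint, is followed directly by case C, or is the last. The number of iterations is therefore $\Gamma^{O(1)}$.

The columns of the pseudoinverse of $A_{\mathcal W}$ have norms reciprocal to the distances tested in case R. In cases D and C, the smallest singular value is thus at least $\theta^5/\sqrt n$.

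At termination, let $\beta_i=a_i^Tx$ for $i\in\mathcal W$ and $\beta_i=b_i-\delta$ otherwise, and let

$$c=-r-2\gamma x+\frac{\delta}{6n}A_{\mathcal W}^Te.$$

Each term of $c$ has norm at most $\delta/6$. By (5.2) and Lemma 5.2, $(\beta,c)\in Q$, the active set is $\mathcal W$, and all other slacks are at least $\delta/2$. We have $\nabla f(x)+c=A_{\mathcal W}^T(\pi+\frac\delta{6n}e)$, which gives N3. The stopping test gives N4 with margin $\gamma$, because $\nabla^2\phi+\gamma I=\nabla^2f-\gamma I$. The bound on $f(x)$ follows from $\phi(x)\le\phi(x_0)$. ∎

## 6. Degeneracy that shifts do not remove

Two restrictions in Theorem 4.3 are necessary. In both examples $\delta=1$. The first shows that the theorem does not extend to all local minimizers.

**PROPOSITION 6.1.** *For each $N\ge1$ there is a quadratic program with $n=2N+2$ and $\Gamma=O(n)$ such that, for every $(\beta,c)\in Q$, some strict local minimizer of* (1.2) *has an active-constraint matrix with a singular value below $3(2/3)^N$.*

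*Proof.* Let $\lambda_k=(2/3)^k$ and $\sigma=2\lambda_N$. With $u,v\in\mathbb R$ and $z,w\in\mathbb R^N$, minimize

$$2v+u\,\lambda^Tw-3\|z\|^2-3\|w\|^2$$

subject to $v\pm(\sigma u+\lambda^Tz)\ge0$, $|u|,|v|\le2$, and $|z_k|,|w_k|\le1$.

After a shift, the bounds on $z_k$ and $w_k$ have magnitudes in $[1,2]$. Any number in $[-2,2]$ can be approximated to within $\sigma$ by $\lambda^Tz$ with each $z_k$ at a bound. Indeed, if the remainder before step $k$ has magnitude at most $3\lambda_k$, choosing the bound of the same sign leaves at most $2\lambda_k=3\lambda_{k+1}$. The same holds for $w$.

Let $\beta_\pm$ be the first two shifted right-hand sides. Choose $z$ and $w$ at their bounds so that

$$|\lambda^Tz-\tfrac12(\beta_+-\beta_-)|\le\sigma,\qquad|\lambda^Tw+c_u|\le\sigma.$$

Making the first two constraints active gives $|u|,|v|\le1$, so we have a feasible vertex. Their multipliers satisfy $\pi_++\pi_-=2+c_v$ and $\sigma(\pi_+-\pi_-)=\lambda^Tw+c_u$, so both are at least $1/4$. The multipliers of the active bounds are at least $6-1-\frac12$. The vertex is thus a strict local minimizer. Its active-constraint matrix is square, and the column belonging to $u$ has norm $\sqrt2\sigma$. ∎

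The second example shows that the bound on third derivatives cannot be dropped.

**PROPOSITION 6.2.** *There are problems satisfying* A1 *and* A2, *with $m=2$ and with $R$ and the first two derivatives bounded by $O(n)$, such that with probability at least $1/2$ no global minimizer of* (1.2) *is $2^{1-n}$-nondegenerate.*

*Proof.* Fix a smooth periodic function $\chi:\mathbb R\to[0,1]$ that equals 0 within $1/4$ of the even integers and 1 within $1/4$ of the odd integers. Fix a smooth periodic function $\psi\ge0$ that vanishes at the integers and is at least 2 at distance $1/4$ or more from them. With $r_j^2=2^{-j}/(2n)$, let

$$h_1(x)=\sum_{j=1}^n2^{-j}\chi(x_j/r_j),\qquad f(x)=h_1(x)+\tfrac12\|x\|^2+\sum_{j=1}^n2^{-j}\psi(x_j/r_j).$$

The constraints are $h_1(x)\ge1-2^{-n}$ and $\|x\|^2\le5n$.

Ignore the second constraint for the moment. Up to a constant, coordinate $j$ contributes $2^{-j}(\chi+\psi)+\frac12(x_j+c_j)^2$ to $F$. Moving $x_j$ to the odd multiple of $r_j$ nearest to $-c_j$ preserves feasibility and makes this contribution less than $2^{1-j}$. Every global minimizer therefore has $|x_j|\le2$ and $\psi(x_j/r_j)<2$ for all $j$. It follows that the second constraint is inactive, that $\nabla h_1(x)=0$, and that $h_1(x)$ is a multiple of $2^{-n}$.

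The claimed margin now requires $s_1\ge2^{1-n}$. In that case $h_1(x)>0$, so $h_1(x)$ is an odd multiple of $2^{-j}$ for some $j$. By resetting each $x_i$, $i\ge j$, to a suitable multiple of $r_i$ within $r_i$ of $-c_i$, we can lower $h_1$ by any multiple of $2^{-n}$ up to $2^{-j}$. The rest of $F$ rises by less than $r_j^2$.

A reduction of at least $\min\{2^{-j},s_1/2\}$ is feasible, so optimality forces $s_1\le2r_j^2$. Thus $\beta_1$ lies at most $2r_j^2$ below one of the $2^{j-1}$ odd multiples of $2^{-j}$ in $(0,1)$. This has probability at most $1/(2n)$ for each $j$, and at most $1/2$ in total. ∎

## 7. Discussion

For smooth problems satisfying A1–A3, a random shift within the tolerances makes the global minimizer nondegenerate with a quasi-polynomial margin, with high probability. An equality constraint is covered if it is written as two inequalities, each with its own tolerance. For linear constraints and a feasible start, tolerances also yield what was sought in [7]: a method that needs neither a rank assumption nor a subiteration, and that computes its directions from well-conditioned working sets.

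The results fall short in three respects. We do not know whether the factor $\log m$ in the exponent of Theorem 4.3 is necessary; it comes from the number of halvings, and the multipliers and the curvature already have polynomial margins. Theorem 5.3 treats neither nonlinear constraints nor a shift prescribed in advance. Finally, the exponents were chosen to keep the proofs short and are far too large to guide the choice of tolerances in a code.
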